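# Limits of Neural Network Control under Time-Varying Interval Matrix Uncertainties: Bounds Independent of the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequalities can certify that a neural network controller stabilizes a discrete-time plant with interval matrix uncertainties. This work bounds how much more uncertainty another controller could tolerate, by factors that do not depend on the state dimension. Suppose that the plant has $m$ inputs, that its entries vary arbitrarily in time within their intervals, and that some causal state feedback achieves the local decay rate $1-1/L$ with $L\ge2$. We prove that one linear matrix inequality then yields a stabilizing linear gain, and a certified network with $m$ neurons, once the intervals are shrunk by a factor $O(\sqrt{L\ln L\,\ln(mL)})$. Examples with ReLU controllers show that a factor $\Omega(\sqrt{L\ln(2m)})$ is unavoidable. For controllers with a common quadratic Lyapunov function, no decay margin is needed and the worst-case factor is $\Theta(m)$.

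## I. Introduction

Neural Networks (NNs) can represent far richer feedback laws than linear gains. The stability of Neural Network Control Systems (NNCSs) is commonly verified by bounding the activations with quadratic constraints and solving Linear Matrix Inequalities (LMIs) [1], [2]. Zhang and Xu [3] extended this approach to plants with interval matrix uncertainties. They derived a vertex condition, (LMI-Vertex), and three equivalent relaxations, (LMI-I)–(LMI-III), which generalize the tests in [4]–[6]. When these conditions cannot be met, the designer needs to know whether a larger network, a richer Lyapunov function, or a controller with memory could do much better.

Several results bear on this question. The matrix cube theorem [6] compares a relaxation with its vertex LMI, but both assume a quadratic Lyapunov function. Linear controllers lose nothing in quadratic stabilization with one norm-bounded block [7], or when the uncertainty is described by integral quadratic constraints [8]. For real parametric uncertainty, nonlinear feedback can be strictly better, as shown by Petersen [9] for quadratic stabilization and by Blanchini and Megretski [10] for robust stabilization. Recent separations concern constrained performance [11] and sets of constant plants [12].

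The classical quantitative comparisons deteriorate with dimension. Ellipsoidal norms approximate the joint spectral radius within $\sqrt n$ [13], and affine policies can lose a polynomial factor in two-stage robust optimization [14]. A proposed route to an order-independent bound for the circle criterion was refuted in [15].

In this work, we show that for interval matrices with a given decay margin, the possible gain is limited by the number of inputs, whatever the order of the plant. The contributions are threefold.

1. If any causal state feedback achieves the rate $1-1/L$, $L\ge2$, against time-varying intervals, then an $m$-neuron network satisfies (LMI-II) for intervals smaller by a factor $O(\sqrt{L\ln L\,\ln(mL)})$ (Theorem 1 and Proposition 1).
2. If the controller has a common quadratic Lyapunov function, the factor is $O(1+m_0)$ with no assumption on the rate, where $m_0$ counts the uncertain columns of the input matrix (Theorem 2).
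3. The first bound is optimal in $m$ for fixed $L$, and optimal in both parameters up to a factor $O(\ln L)$. The second is optimal up to a constant (Theorems 3 and 4).

Section II states the problem and the design LMI. Section III treats arbitrary controllers, and Section IV treats quadratic Lyapunov functions. Section V presents two families of examples, and Section VI concludes.

*Notation:* Absolute values $|\cdot|$ and inequalities $\le$ are entry-wise. For $z=(x,u)\in\mathbb R^{n+m}$, the matrix $J=[I_n\ 0]$ extracts $x$. The subscripts $x$ and $u$ denote the two blocks of a vector in $\mathbb R^{n+m}$. We write $c=\sqrt{2/\pi}$ for the mean absolute value of a standard Gaussian variable. The letter $C$ denotes absolute constants, which we have not optimized.

## II. Preliminary

### A. Problem statement

Let $M=[A_0\ B_0]$ and $D=[A_r\ B_r]\ge0$ be $n\times(n+m)$ matrices, with $m\ge1$. The plant at *radius* $r>0$ is

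$$x(t+1)=(M+\Delta(t))z(t),\qquad |\Delta(t)|\le rD,\tag{1}$$

where $z(t)=(x(t),u(t))$. A *causal controller* is any sequence of maps $u(t)=\pi_t(x(0),\dots,x(t))$. No regularity is assumed, so feedforward networks, recurrent networks and adaptive laws are all included.

**Definition 1.** A causal controller *achieves rate $\lambda>0$ at radius $r$* if $\lambda^{-t}x(t)$ is bounded uniformly over $t\ge0$, all $x(0)$ in some neighborhood of the origin, and all sequences allowed in (1).

Although [3] poses its problem for constant matrices, its certificates use one Lyapunov function for the whole interval and therefore cover (1). More generally, suppose that a static controller has a common Lyapunov function $\mathcal V$, comparable to $\|x\|_2^b$ near the origin for some $b>0$, with $\mathcal V(x(t+1))\le\lambda^b\mathcal V(x(t))$ and $\lambda<1$. Then it achieves rate $\lambda$.

Time variation cannot be dropped when controllers have memory. The plant $x(t+1)=ax(t)+u(t)$ with constant $a$ is identified in one step, whatever its radius.

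We address the following problem: *Given the plant (1), bound the radius at which any causal controller achieves a prescribed rate in terms of the radius that an LMI can certify, independently of $n$.*

### B. Stabilization by linear feedback

The following condition is (LMI-II) for a linear gain, after the usual change of variables. Its unknowns are a symmetric matrix $Q$, a matrix $Y\in\mathbb R^{m\times n}$, and diagonal matrices $S$ and $T$. With $W=\begin{bmatrix}Q\\Y\end{bmatrix}$, it reads

$$\begin{bmatrix}Q-S&MW&0\\W^\top M^\top&Q&W^\top\\0&W&T\end{bmatrix}\succ0,\qquad S-r^2DTD^\top\succ0.\tag{LMI-IV}$$

Feasibility at one radius implies feasibility at all smaller radii.

**Proposition 1.** *Let (LMI-IV) hold at radius $r$, and put $P=Q^{-1}$ and $K=YP$.*

*a) Under $u=Kx$, the function $x^*Px$ decreases strictly along (1). This remains true for complex states and complex $\Delta$ with $|\Delta|\le rD$.*

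*b) The network $\pi(x)=\tanh(Kx)$ satisfies (LMI-II) of [3] at radius $r$, for a sufficiently small bound on its activation inputs.*

*Proof.* a) Let $z=WPx=(x,Kx)$. Testing the first inequality with $(-q,Px,-T^{-1}z)$ gives, for $(q,x)\ne0$,

$$2\operatorname{Re}q^*Mz+q^*Sq+z^*T^{-1}z<q^*Qq+x^*Px.\tag{2}$$

The second inequality gives

$$2|q^*\Delta z|\le2r|q|^\top D|z|\le q^*Sq+z^*T^{-1}z.$$

Combine the two and take $q=P(M+\Delta)z$.

b) In (LMI-II), take the diagonal multipliers $S^{-1}$ and $\operatorname{diag}(T^{-1},\epsilon I)$, and give every sector multiplier the value $\mu$. Let $w$ denote the activation output. For $\epsilon=0$ and the sector $[1,1]$, the sector term is $-2\mu\|w-Kx\|_2^2$. After a Schur complement, the remaining quadratic form is negative definite on $w=Kx$ by (2). By Finsler's lemma, the whole form is negative definite for large $\mu$.

This persists for small $\epsilon>0$ and the sector $[\tanh(\bar v)/\bar v,1]$ with small $\bar v$. The coupling constraint holds because $r^2D^\top S^{-1}D\prec T^{-1}$. Multiplying all variables by a large constant then enforces the ellipsoid containment constraint. ∎

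## III. Necessity for arbitrary controllers

We first convert infeasibility of (LMI-IV) into a Gaussian certificate, in the spirit of the rounding argument in [6]. Next, we extract two norms from an arbitrary controller and estimate the effect of modifying the certificate. Theorem 1 shows that the controller and the certificate cannot coexist.

**Proposition 2.** *Suppose that (LMI-IV) is infeasible at radius $r_0$. Then there are centered, jointly Gaussian vectors $p,q\in\mathbb R^n$ with the same covariance $\Sigma\ne0$, and a vector $\zeta=Fp\in\mathbb R^{n+m}$ with $F$ a constant matrix, such that*

$$M^\top\mathbb E[q\mid p]+\zeta=J^\top p,\qquad(\mathbb E\zeta_j^2)^{1/2}\le r_0a_j,\tag{3}$$

*where $\sigma_i=\Sigma_{ii}^{1/2}$ and $a=D^\top\sigma$.*

*Proof.* The pairs of left-hand sides of (LMI-IV) form a subspace that misses the open positive definite cone. This subspace is therefore orthogonal to a nonzero pair $(\Xi,\Omega)$ of positive semidefinite matrices. Let $(-q,y,-\tilde\zeta)$ be centered Gaussian with covariance $\Xi$, and put $v=M^\top q+\tilde\zeta$. For all values of the unknowns,

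$$\mathbb E\big[q^\top(Q-S)q+y^\top Qy+\tilde\zeta^\top T\tilde\zeta-2v^\top Wy\big]+\operatorname{tr}\big(\Omega(S-r_0^2DTD^\top)\big)=0.$$

The coefficients of $S,T,Y,Q$ give, respectively,

$$\Omega_{ii}=\mathbb Eq_i^2,\qquad\mathbb E\tilde\zeta_j^2=r_0^2(D^\top\Omega D)_{jj},\qquad\mathbb Ev_uy^\top=0,$$

$$\mathbb E(qq^\top+yy^\top)=\mathbb E(v_xy^\top+yv_x^\top).$$

If $q=0$, these identities force $\Omega=0$, $\tilde\zeta=0$ and $y=0$. Hence $q\ne0$.

Put $p=\mathbb E[v_x\mid y]$. Then $\mathbb E[v\mid y]=J^\top p$, so $\mathbb E[v\mid p]=J^\top p$. Moreover,

$$\mathbb E(pp^\top-qq^\top)=\mathbb E(p-y)(p-y)^\top\succeq0.$$

Add independent Gaussian noise to $q$ to equalize the covariances, and set $\zeta=\mathbb E[\tilde\zeta\mid p]$. The bound in (3) follows from $|\Omega_{ii'}|\le\sigma_i\sigma_{i'}$. ∎

By rescaling $D$, we may assume that the given controller operates at radius $1$. A *nominal trajectory* is a sequence with $Jz_{s+1}=Mz_s$. The first part of the next result is a version of the set-induced Lyapunov functions of [16].

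**Proposition 3.** *Suppose that a causal controller achieves rate $\lambda=1-1/L$ at radius $1$, where $L\ge2$.*

*a) There are norms $V$ on $\mathbb R^n$ and $\|\cdot\|$ on $\mathbb R^{n+m}$ such that $V(x)=\min_u\|(x,u)\|$ and $V((M+\Delta)z)\le\lambda\|z\|$ for all $|\Delta|\le D$.*

*b) There are matrices $\Phi_s$ such that, for every $x$, the sequence $(\Phi_sx)_{s\ge0}$ is a nominal trajectory starting from $x$, with*

$$\|\Phi_sx\|\le\Gamma\lambda^{s/2}V(x),\qquad\Gamma=9m^2L^2.\tag{4}$$

*Proof.* a) Let $\mathcal Z$ be the absolutely convex hull of the points $\lambda^{-t}z(t)$ on all trajectories in Definition 1. The closure of $J\mathcal Z$ is the unit ball of a norm $V$. Define the seminorm

$$\mathcal N(z)=\max_{|\Delta|\le D}V((M+\Delta)z).$$

By causality, $\Delta(t)$ can be chosen after $z(t)$ is fixed, so $\mathcal N\le\lambda$ on $\mathcal Z$. Thus the seminorm $x\mapsto\min_u\mathcal N(x,u)$ is at most $\lambda V$.

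The minimum is attained at some $u$ orthogonal to the kernel of $\mathcal N(0,\cdot)$. Such a minimizer satisfies $\mathcal N(0,u)\le2\mathcal N(x,0)$, and hence $\epsilon\|u\|_2\le V(x)$ for a fixed $\epsilon>0$. Take

$$\|z\|=\max\{V(x),\ \mathcal N(z)/\lambda,\ \epsilon\|u\|_2\}.$$

b) Let $N=\lceil8mL^2\rceil$. Then $1+mN\le\Gamma$ and

$$\lambda^{-N/2}\ge e^{N/(2L)}\ge1+N^2/(8L^2)\ge1+mN.$$

Equip the nominal trajectories $(z_0,\dots,z_{N-1})$ with the norm $\max_s\lambda^{-s}\|z_s\|$. By a), every $x$ starts a trajectory of norm $V(x)$. The trajectories starting from zero form a subspace of dimension $mN$. By Lemma 2 in the Appendix, there is a projection $\Pi$ onto it with norm at most $mN$.

The image of a trajectory under $I-\Pi$ depends only on its initial state $x$. This gives a linear choice of trajectory with norm at most $(1+mN)V(x)$. Its terminal state satisfies

$$V(Mz_{N-1})\le(1+mN)\lambda^NV(x)\le\lambda^{N/2}V(x).$$

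Restarting every $N$ steps proves (4). ∎

Let $h$ be the dual norm of $V$. For $b\in\mathbb R^{n+m}_{\ge0}$, define

$$[b]=\max_{\|z\|\le1}b^\top|z|.$$

This function is monotone and sublinear, and it vanishes only at zero. Choosing the signs of $\Delta$ in Proposition 3a) gives

$$q^\top Mz+|q|^\top D|z|\le\lambda h(q)\qquad\text{for all }q\text{ and all }\|z\|\le1.\tag{5}$$

Applying (5) to $\pm z$ gives

$$[D^\top|q|]\le h(q).\tag{6}$$

Equivalently, $V(w)\le\|z\|$ whenever $|w|\le D|z|$.

Now fix a two-sided stationary random sequence, and let $\mathbb E_t$ denote conditional expectation given its past up to time $t$. A *process* $X=(X_t)$ means a square-integrable random matrix that is a fixed function of this past, and is therefore stationary. Its rows are denoted by $X_{t,j}$, and its *profile* is the vector with entries $X^\sharp_j=(\mathbb E\|X_{0,j}\|_2^2)^{1/2}$. For a process of size $(n+m)\times k$, define

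$$(\mathcal PX)_t=\sum_{s\ge0}\Phi_s^\top\mathbb E_tX_{t+s},\qquad(\mathcal RX)_t=M^\top\mathbb E_t(\mathcal PX)_{t+1}+X_t-J^\top(\mathcal PX)_t.\tag{7}$$

The series converges in mean square. Thus $\mathcal PX$ is the costate generated by $X$, and $\mathcal RX$ is its residual in (3).

**Proposition 4.** *Under the assumptions of Proposition 3, let $\Lambda=72m^3L^4$, and let $\theta\in\mathbb R^k$ be an independent standard Gaussian vector. Then*

$$[D^\top(\mathcal PX)^\sharp]\le\Lambda[X^\sharp],\qquad\mathbb E\max_{\|z\|\le1}|z^\top(\mathcal RX)_0\theta|\le\Lambda[X^\sharp].\tag{8}$$

*Proof.* Fix $\|z\|\le1$ and put $b=D|z|$. By (4) and (6), every $w$ with $|w|\le b$ satisfies

$$(X^\sharp)^\top|\Phi_sw|\le\Gamma\lambda^{s/2}[X^\sharp].$$

Apply Grothendieck's inequality (Lemma 1) to the matrix with entries $X^\sharp_j\Phi_s(j,i)b_i$. Use the vectors $\mathbb E_0X_{s,j}/X^\sharp_j$, omitting zero rows. They have norm at most one in the Hilbert space of square-integrable random $k$-vectors. This gives

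$$\sum_ib_i\big(\mathbb E\|(\Phi_s^\top\mathbb E_0X_s)_i\|_2^2\big)^{1/2}\le2\Gamma\lambda^{s/2}[X^\sharp].$$

Since $\sum_s\lambda^{s/2}\le2L$, the first bound follows.

For the second bound, write $(\mathcal RX)_0=\sum_s\Psi_s^\top\mathbb E_0X_s$, where

$$\Psi_0=I-\Phi_0J,\qquad\Psi_s=\Phi_{s-1}M-\Phi_sJ\quad(s\ge1).$$

We have $J\Psi_0=0$ and $J\Psi_{s+1}=M\Psi_s$. Hence $(\Psi_sz)_s$ is a nominal trajectory starting from zero, and $\operatorname{rank}\Psi_s\le m(s+1)$. Also, $\|\Psi_sz\|\le2\Gamma\lambda^{s/2}\|z\|$.

The vector $y=(\mathbb E_0X_s)\theta$ satisfies $\mathbb E|y|\le X^\sharp$. Expanding in an Auerbach basis $(v_i)$ of the range of $\Psi_s$ gives

$$\mathbb E\max_{\|z\|\le1}|y^\top\Psi_sz|\le2\Gamma\lambda^{s/2}\sum_i\mathbb E|y^\top v_i|\le2\Gamma m(s+1)\lambda^{s/2}[X^\sharp].$$

Finally, $\sum_s(s+1)\lambda^{s/2}\le4L^2$. ∎

**Theorem 1.** *Suppose that a causal controller achieves rate $\lambda=1-1/L$, $L\ge2$, for the plant (1) at radius $r$. Then (LMI-IV) is feasible at radius $r/R$, where*

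$$R=C\sqrt{L\,\ln L\,\ln(mL)}.$$

*Proof.* Normalize $r=1$, and set

$$d=\lceil\log_2L\rceil,\qquad k=\lceil8(d+2)\ln(4\Lambda)\rceil,\qquad\tau=e^{-k/8},$$

$$\beta=1-\frac1{2L},\qquad\varepsilon=\sqrt{1-\beta^2},\qquad r_0=\frac{c\varepsilon}{64\sqrt k}.$$

Then $\tau(4\Lambda)^{d+1}\le1/L$, $k=O(\ln L\,\ln(mL))$, and $1/r_0\le114\sqrt{kL}$. Assume that (LMI-IV) is infeasible at radius $r_0$. Take $\sigma$, $a$ and $F$ from Proposition 2.

We would like to insert (3) into (5) and absorb $\zeta$ in the term $|q|^\top D|z|$. This requires a bound on all entries of $\zeta$ at once, which for a Gaussian vector depends on $n$. We therefore build $d+1$ truncated versions of the certificate. Each is switched on only where the next one is large enough to absorb it, and the last has negligible weight. The proof has four steps: i) the construction; ii) a bound on its error; iii) the combination of the levels; iv) the contradiction.

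*i) Construction.* The law of $q$ given $p$ defines a stationary Gaussian Markov chain. For $l=0,\dots,d$, let the $k$ columns of $G^l_t\in\mathbb R^{n\times k}$ be copies of this chain, all mutually independent. Let $\mathbb E_t$ refer to all these chains, and put $Z^l=FG^l$. By (3),

$$M^\top\mathbb E_tG^l_{t+1}+Z^l_t=J^\top G^l_t.$$

Multiply this identity at time $t+s$ by $\Phi_s^\top$, apply $\mathbb E_t$, and sum over $s$. The sum telescopes, giving

$$\mathcal PZ^l=G^l,\qquad\mathcal RZ^l=0.\tag{9}$$

In particular $[a]>0$, since $a=0$ would imply $Z^l=0$ and then $\Sigma=0$.

We define processes $\hat Z^l$ and $\hat G^l=\mathcal P\hat Z^l$ downward from $l=d$. Put $\chi^d_{t,i}=1$ and, for $l<d$,

$$\chi^l_{t,i}=\mathbf 1\big\{\mathbb E_t\|\hat G^{l+1}_{t+1,i}\|_2\ge\sqrt k\,\sigma_i/4\big\}.$$

Set

$$\hat Z^l_{t,j}=Z^l_{t,j}\,\mathbf 1\big\{\|Z^l_{t,j}\|_2\le2\sqrt k\,r_0a_j\big\}\sum_i\frac{D_{ij}\sigma_i}{a_j}\chi^l_{t,i},$$

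with $\hat Z^l_{t,j}=0$ if $a_j=0$. Then

$$\|\hat Z^l_{t,j}\|_2\le2\sqrt k\,r_0\sum_iD_{ij}\sigma_i\chi^l_{t,i}.\tag{10}$$

The indicators $\chi^l$ depend only on the chains above level $l$, so they are independent of $Z^l$.

*ii) Error.* Put $X^l=\hat Z^l-Z^l$, so that $\hat G^l-G^l=\mathcal PX^l$. Write $s_i=\sqrt k\,\sigma_i$. If $\chi^l_{t,i}=0$, then

$$\frac{s_i}4<\mathbb E_t\Big(\frac{s_i}2-\|\hat G^{l+1}_{t+1,i}\|_2\Big)_+.$$

The positive part is at most

$$\frac{s_i}2\,\mathbf 1\big\{\|G^{l+1}_{t+1,i}\|_2<s_i/2\big\}+\|(\mathcal PX^{l+1})_{t+1,i}\|_2.$$

Taking root mean squares and using Lemma 3a) gives

$$s_i\,\mathbb P(\chi^l_{t,i}=0)^{1/2}\le2\tau s_i+4(\mathcal PX^{l+1})^\sharp_i.$$

By the same lemma, the truncation contributes at most $2\tau\sqrt k\,r_0a_j$ to $(X^l)^\sharp_j$. By independence, the indicators contribute at most $r_0\sum_iD_{ij}s_i\mathbb P(\chi^l_{t,i}=0)^{1/2}$. Therefore, with $X^{d+1}=0$,

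$$(X^l)^\sharp\le4\tau\sqrt k\,r_0a+4r_0D^\top(\mathcal PX^{l+1})^\sharp.$$

Apply $[\cdot]$, use (8) and $r_0\le1$, and iterate. For every $l$,

$$\Lambda[(X^l)^\sharp]\le2\tau(4\Lambda)^{d+1}\sqrt k\,r_0[a]\le\frac2L\sqrt k\,r_0[a].\tag{11}$$

*iii) Combination.* Let $\theta^l,\tilde\theta^l\in\mathbb R^k$ be standard Gaussian vectors, independent of each other and of the chains. Define

$$\bar p=\sum_{l=0}^d2^{-l}\hat G^l_0\theta^l,\qquad\bar q=\sum_{l=0}^d2^{-l}\hat G^l_1(\beta\theta^l+\varepsilon\tilde\theta^l),$$

$$\bar\zeta=\sum_{l=0}^d2^{-l}\hat Z^l_0\theta^l,\qquad\rho=\sum_{l=0}^d2^{-l}(\mathcal RX^l)_0\theta^l.$$

By stationarity, $\bar p$ and $\bar q$ have the same law. Let $\mathcal G$ be generated by the chains up to time $0$ and by the vectors $\theta^l$. From (7) and (9),

$$M^\top\mathbb E[\bar q\mid\mathcal G]=\beta(J^\top\bar p-\bar\zeta+\rho).\tag{12}$$

Put $\eta=\mathbb E[\,|\bar q|\mid\mathcal G]$. Given everything except $\tilde\theta^l$, the variable $\bar q_i$ is Gaussian with standard deviation $\varepsilon2^{-l}\|\hat G^l_{1,i}\|_2$. Hence

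$$\eta_i\ge c\varepsilon2^{-l}\,\mathbb E_0\|\hat G^l_{1,i}\|_2\qquad\text{for every }l.\tag{13}$$

Take the smallest $l<d$ with $\chi^l_{0,i}=1$, if there is one, and apply (13) at level $l+1$. Since the weights are geometric,

$$\eta_i\ge\frac{c\varepsilon\sqrt k}{16}\,\sigma_i\sum_{l<d}2^{-l}\chi^l_{0,i}=4kr_0\,\sigma_i\sum_{l<d}2^{-l}\chi^l_{0,i}.$$

Together with (10) and the Cauchy–Schwarz inequality, this yields

$$|\bar\zeta|\le D^\top\eta+\gamma a,\tag{14}$$

where

$$\gamma=4kr_02^{-d}+2\sqrt k\,r_0\sum_l2^{-l}\|\theta^l\|_2\,\mathbf 1\{\|\theta^l\|_2>2\sqrt k\}.$$

The same scalar $\gamma$ serves all $n+m$ entries. By Lemma 3a),

$$\mathbb E\gamma\le kr_0(4\cdot2^{-d}+8\tau)\le5kr_0/L.$$

*iv) Contradiction.* Put $q=\bar q$ in (5), condition on $\mathcal G$, and substitute (12) and (14). By continuity, the resulting inequality holds almost surely for all $\|z\|\le1$ simultaneously. Maximizing over $z$ gives

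$$\beta h(\bar p)\le\lambda\,\mathbb E[h(\bar q)\mid\mathcal G]+\gamma[a]+\max_{\|z\|\le1}|\rho^\top z|.$$

By (8) and (11), the last term has mean at most $4kr_0[a]/L$. Since $\beta-\lambda=1/(2L)$, taking expectations gives

$$\mathbb Eh(\bar q)\le18kr_0[a]=\tfrac9{32}\,c\varepsilon\sqrt k\,[a].\tag{15}$$

On the other hand, $\mathbb E\|\hat G^0_{1,i}\|_2\ge c\sqrt k\,\sigma_i-(\mathcal PX^0)^\sharp_i$. Using (6), Jensen's inequality, (13) with $l=0$, (8) and (11), we obtain

$$\mathbb Eh(\bar q)\ge[D^\top\mathbb E|\bar q|]\ge c\varepsilon\sqrt k\,[a]\Big(c-\frac{2r_0}L\Big)>\tfrac12\,c\varepsilon\sqrt k\,[a].$$

This contradicts (15). ∎

The loss can also be placed on the rate, with the intervals left unchanged.

**Corollary 1.** *If a causal controller achieves any rate $\lambda>0$ at radius $r$, then a static linear gain achieves the rate $C\sqrt{\ln(2m)}\,\lambda$ at the same radius, and an ellipsoidal norm certifies this rate.*

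*Proof.* Dividing $M$ and $D$ by $2\lambda$, and the trajectories by $(2\lambda)^t$, gives a plant for which rate $1/2$ is achieved. Apply Theorem 1 with $L=2$, followed by Proposition 1a). For all $|\Delta|\le rD$, the closed loop of $M\pm\Delta/R$ then has norm at most $2\lambda$ in the resulting ellipsoidal norm. Taking half sums and half differences bounds the closed loop of $M+\Delta$ by $2(1+R)\lambda$. ∎

**Remark 1.** For single-input plants of any order, an LMI therefore approximates the best worst-case decay rate within an absolute constant.

**Remark 2.** The first estimate in (8) is Krivine's lattice form of Grothendieck's inequality, and truncating Gaussian variables is a classical way to prove that inequality; see [17]. Boundedness on a function lattice is also known to yield weighted Hilbert-space bounds for a fixed linear operator [18]. These results do not apply directly to an unknown nonlinear closed loop. The rank bound on $\Psi_s$ and the levels $\hat Z^l$ handle this difficulty.

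## IV. Necessity for quadratic Lyapunov functions

The certificates in [3] use quadratic Lyapunov functions. For this class the decay margin can be removed, even if the network is verified exactly rather than through sector bounds.

**Theorem 2.** *Let $P\succ0$. Suppose that for every nonzero $x$ near the origin there is an input $u$ that strictly decreases $x^\top Px$ for all $|\Delta|\le rD$. Let $m_0$ be the number of nonzero columns of $B_r$.*

*a) (LMI-IV) is feasible at radius $r/(C(1+m_0))$.*

*b) If $u$ can be chosen linear in $x$, then (LMI-IV) is feasible at radius $2r/\pi$.*

Part b) is the rank-two case of the matrix cube theorem [6]. We include it because it follows from the same computation.

*Proof.* Normalize $r=1$. By homogeneity, the assumption holds for every $x\ne0$. Suppose that (LMI-IV) is infeasible at radius $r_0$, and take $p,q,\zeta$ from Proposition 2.

Put $Q=P^{-1}$ and $x=Qp$, which is nonzero almost surely. Let $z=(x,u)$ contain the corresponding input. Use $2q^\top y\le q^\top Qq+y^\top Py$ with $y=(M+\Delta)z$, and maximize over $\Delta$. This gives

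$$2q^\top Mz+2|q|^\top D|z|<q^\top Qq+p^\top Qp.$$

Condition on $p$ and apply (3). With $\eta=\mathbb E[\,|q|\mid p]$,

$$f_0:=\tfrac12\big(p^\top Qp-\mathbb E[q^\top Qq\mid p]\big)<\zeta^\top z-\eta^\top D|z|.\tag{16}$$

Since $p$ and $q$ have the same covariance, $\mathbb Ef_0=0$.

a) Let $s_j$ be the standard deviation of $x_j$, and put $b=\sum_{j\le n}a_js_j$. Then $\mathbb E\zeta_x^\top x\le r_0b$. The variable

$$f=f_0-\zeta_x^\top x+\mathbb E\zeta_x^\top x$$

is a Gaussian quadratic form minus its mean. By (16),

$$f<\big(r_0b-\eta^\top A_r|x|\big)+\sum_{j>n}\big(|\zeta_j|-(D^\top\eta)_j\big)|z_j|.\tag{17}$$

If $b=0$, the first bracket is nonpositive. Otherwise, $\eta^\top A_r|x|/b$ is a convex combination of the variables $\mathbb E[\,|q_ix_j|\mid p]/(\sigma_is_j)$. By Lemmas 4 and 3b), the first bracket is positive with probability at most $4c\sqrt{2r_0}\le5\sqrt{r_0}$.

Only $m_0$ of the other brackets can be positive. For each of them, $(D^\top\eta)_j/a_j$ is a convex combination of the variables $\mathbb E[\,|q_i|\mid p]/\sigma_i$, while $\zeta_j/(r_0a_j)$ has variance at most one. By the same lemmas, each is positive with probability at most $4r_0$.

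Lemma 3c) gives $\mathbb P(f\ge0)\ge1/60$. Hence (17) implies

$$\tfrac1{60}\le5\sqrt{r_0}+4m_0r_0.$$

This is false for $1/r_0=5\cdot10^5+500m_0$.

b) Now $z$ is Gaussian. Let $s_j$ be the standard deviation of $z_j$. Taking expectations in (16) and using Lemma 3b) gives $0<(r_0-2/\pi)\sum_ja_js_j$. Thus $r_0>2/\pi$. ∎

**Remark 3.** Suppose that a feedforward network satisfies (LMI-Vertex), which follows from any of (LMI-I)–(LMI-III) [3]. Replace each centered activation by the linear map at the lower edge of its sector. The sector constraints still hold, so the resulting linear gain has the same quadratic Lyapunov function.

Let $r_{\rm IV}$ be the supremal feasible radius of (LMI-IV). By Theorem 2b) and Proposition 1b), the supremal radius certified by the tests of [3], over all networks, lies between $r_{\rm IV}$ and $(\pi/2)r_{\rm IV}$. Our upper and lower bounds therefore apply to that entire framework.

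## V. Examples

We give two families of plants that show how far Theorems 1 and 2 can be improved. Their controllers are continuous and piecewise linear, so they are represented exactly by ReLU networks [19].

### A. Redundant inputs behind an uncertain delay line

**Theorem 3.** *For every $m\ge1$ and $L\ge2$, there is a plant with $m$ inputs and $B_r=0$ such that:*

*a) a ReLU network achieves rate $1-1/L$ at radius $1$;*

*b) (LMI-IV) is infeasible at radius $C/\sqrt{L\ln(2m)}$.*

*If $m$ exceeds an absolute constant, then at the radius in b) no linear controller $u(t)=\sum_{t'\le t}K(t,t')x(t')$ achieves any rate below one.*

*Proof.* Put $\ell=\lfloor L\rfloor-1\ge L/3$, $N=2\ell+2\le2L$, and $\vartheta=\ell^{-1/2}$.

*i) The delay line.* The line is a Galton board with $2\ell+1$ layers of states, and signals advance one layer per step. The scalar input is written into the first layer.

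Suppose that an odd layer other than the last holds $y_0,\dots,y_j$. The next layer receives copies of these values and the products $w_b=\delta_by_b$. Each $\delta_b\in[-r,r]$ is a separate uncertain entry of the state matrix. The layer after that receives

$$y'_b=\tfrac12(y_b-w_b)+\tfrac12(y_{b-1}+w_{b-1}),\qquad b=0,\dots,j+1,$$

with missing terms equal to zero. The output is $\sum_b\sin((2b-\ell)\vartheta)y_b$, read from the last layer.

For $r\le1$, each stage splits its input into nonnegative fractions. The gain met by any input therefore lies in $[-1,1]$. If all the coefficients it meets equal $\delta$, the gain is the odd function

$$g(\delta)=\frac{(\cos\vartheta+\mathrm i\delta\sin\vartheta)^\ell-(\cos\vartheta-\mathrm i\delta\sin\vartheta)^\ell}{2\mathrm i}.$$

We have $\cos^\ell\vartheta\ge1/2$. For $0\le r\le\ell^{-1/2}$, the angle $\ell\arctan(r\tan\vartheta)$ lies in $[r\sqrt\ell,\pi/2]$. This gives the first bound below, and the binomial expansion gives the second:

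$$g(r)\ge\tfrac25r\sqrt\ell\quad(0\le r\le\ell^{-1/2}),\qquad|g(\mathrm ir)|\ge\tfrac12r\sqrt\ell\quad(r\ge0).\tag{18}$$

*ii) The plant.* Let $k=\lfloor\log_2m\rfloor$ and $\nu=\sqrt{k/2}$.

If $\nu<80$, take $B_0=0$ and feed a scalar state back to itself through one line, with the factor $1/16$. At radius $1$, the zero controller achieves the rate

$$16^{-1/N}\le4^{-1/L}\le1-1/L.$$

By (18), the complex value $\delta=32\mathrm i/\sqrt\ell$ destroys asymptotic stability. Proposition 1a) then proves b), since $m$ is bounded in this case.

Now let $\nu\ge80$. Use $2^k$ of the inputs, indexed by $s\in\{\pm1\}^k$, and let $H$ have these sign vectors as its columns. The main state is $\xi\in\mathbb R^k$. Connect every $u_s$ to every $\xi_j$ through a separate line, and add exact delay states, so that

$$\xi(t+N)=2\nu\big(\xi(t)-Hu(t)\big)+\tfrac1{16}\Theta(t)u(t).$$

Here $\Theta(t)$ collects the gains of the lines. The construction exploits the classical gap between linear and nonlinear liftings through $H:\ell_1\to\ell_\infty$.

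Let $u_s$ be half the length of the interval

$$\{y\in[-\|\xi\|_\infty,\|\xi\|_\infty]:\ \operatorname{sgn}(\xi_j-y)=s_j\text{ for all }j\}.$$

This controller is continuous and piecewise linear, with $Hu=\xi$ and $\|u\|_1=\|\xi\|_\infty$. At radius $1$ it gives $\|\xi(t+N)\|_\infty\le\|\xi(t)\|_\infty/16$ for every $t$. After the first $N$ steps, all other states are bounded by a constant times the preceding $N$ values of $\|\xi\|_\infty$. This proves a).

*iii) Linear controllers.* Take $r=80/(\nu\sqrt\ell)$, so that $\alpha=g(r)/16\ge2/\nu$ by (18). Start from $\xi(0)\ne0$, and write

$$\xi^i=\xi(iN),\qquad u^i=u(iN),\qquad e^i=\xi^i-Hu^i.$$

Draw independent uniform vectors $\omega^i\in\{\pm1\}^k$. As $u^i_s$ travels toward $\xi_j$, set the coefficients it meets to $r\omega^i_j\operatorname{sgn}u^i_s$. Set all other coefficients to zero. Then

$$\xi^{i+1}=2\nu e^i+\alpha\|u^i\|_1\omega^i.\tag{19}$$

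Fix $\omega^0,\dots,\omega^{i-1}$, and let $\mathbb E'$ denote the average over $\omega^i$. Each state carrying $u^i$ along a line depends on only one sign, so it is affine in $\omega^i$. The remaining updates and the controller are linear. Hence $u^{i+1}=\bar u+K\omega^i$ for some $\bar u$ and $K$.

Khintchine's inequality $\mathbb E'|b^\top\omega^i|\ge\|b\|_2/\sqrt2$ [20], applied to the rows $K_s$, gives

$$\mathbb E'\|u^{i+1}\|_1\ge\sum_s\frac{\|K_s\|_2}{\sqrt2}\ge\frac{\operatorname{tr}(HK)}{\sqrt{2k}}.$$

Also,

$$\mathbb E'\|e^{i+1}\|_\infty\ge\frac1k\mathbb E'(\omega^i)^\top e^{i+1}=\alpha\|u^i\|_1-\frac{\operatorname{tr}(HK)}k.$$

For $\psi_i=\|u^i\|_1+\nu\|e^i\|_\infty$, the traces cancel and $\mathbb E'\psi_{i+1}\ge2\|u^i\|_1$. By (19), we also have

$$\mathbb E'\psi_{i+1}\ge\mathbb E'\|\xi^{i+1}\|_\infty\ge\max\{2\nu\|e^i\|_\infty,\ \alpha\|u^i\|_1\}.$$

Averaging the two lower bounds gives $\mathbb E'\psi_{i+1}\ge\psi_i$. The last display then gives

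$$(1/\alpha+1/2)\,\mathbb E\|\xi^{i+1}\|_\infty\ge\mathbb E\psi_i\ge\psi_0>0$$

for every $i$. Thus no rate below one is achieved, and Proposition 1a) gives b). ∎

### B. Actuators with uncertain side forces

**Theorem 4.** *For every $m\ge2$, there is a plant with $m$ inputs and $m+4$ states for which a ReLU network has a common quadratic Lyapunov function at radius $m/20$, while (LMI-IV) is infeasible at radius $1$.*

*Proof.* Let $H$ have the columns $b_j=(\cos(j\pi/m),\sin(j\pi/m))$, $j=1,\dots,m$. Let $U$ be the rotation by $\pi/2$, and put $\kappa=m^{-2}$. With $\xi,y\in\mathbb R^2$ and $w\in\mathbb R^m$, consider

$$\xi^+=y+UHw,\qquad y^+=(1+\kappa/2)\xi-Hu,\qquad w_j^+=\delta_ju_j,\quad|\delta_j|\le r.$$

Write $\xi$ as a nonnegative combination of the two adjacent vectors among $\pm b_j$ that enclose it. Use only those two inputs, with $Hu=\kappa\xi$. This defines a continuous piecewise-linear controller with $\|u\|_1\le\sqrt2\kappa\|\xi\|_2$. Each active input satisfies $|\xi^\top Ub_j|\le\pi\|\xi\|_2/m$.

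For $r=m/20$, it follows that

$$\|y^++UHw^+\|_2^2\le\Big[\Big(1-\frac\kappa2\Big)^2+\frac{2\sqrt2\,\pi\kappa}{20}+\frac\kappa{200}\Big]\|\xi\|_2^2\le\Big(1-\frac\kappa3\Big)\|\xi\|_2^2,$$

and that $\|w^+\|_2^2\le\kappa\|\xi\|_2^2/200$. Hence the positive definite form

$$(1-\kappa/6)\|\xi\|_2^2+\|y+UHw\|_2^2+\|w\|_2^2$$

decreases strictly.

Now take the complex values $\delta_j=\mathrm i$. Then

$$\xi(t+2)=(1+\kappa/2)\xi(t)-(I-\mathrm iU)Hu(t).$$

The matrix $I-\mathrm iU$ is singular, so one unstable mode is unaffected by the input. By Proposition 1a), (LMI-IV) is infeasible at radius $1$. ∎

## VI. Conclusion

We bounded the robustness that any state-feedback controller can add to an LMI design under time-varying interval uncertainty. At the decay rate $1-1/L$ with $L\ge2$, the worst-case factor over all state dimensions lies between constant multiples of $\sqrt{L\ln(2m)}$ and $\sqrt{L\ln L\,\ln(mL)}$. With a common quadratic Lyapunov function, it is $\Theta(m)$ without any decay margin. The logarithmic gap in $L$ remains open. The results do not compare regions of attraction, and they do not cover output feedback.

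## References

[1] M. Fazlyab, M. Morari, and G. J. Pappas, "Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming," *IEEE Trans. Autom. Control*, vol. 67, no. 1, 2022.

[2] H. Yin, P. Seiler, and M. Arcak, "Stability analysis using quadratic constraints for systems with neural network controllers," *IEEE Trans. Autom. Control*, vol. 67, no. 4, 2022.

[3] Y. Zhang and X. Xu, "Robust stability of neural network control systems with interval matrix uncertainties," arXiv:2311.15109.

[4] W.-J. Mao and J. Chu, "Quadratic stability and stabilization of dynamic interval systems," *IEEE Trans. Autom. Control*, vol. 48, no. 6, 2003.

[5] T. Alamo, R. Tempo, D. R. Ramírez, and E. F. Camacho, "A new vertex result for robustness problems with interval matrix uncertainty," *Syst. Control Lett.*, vol. 57, no. 6, 2008.

[6] A. Ben-Tal and A. Nemirovski, "On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty," *SIAM J. Optim.*, vol. 12, no. 3, 2002.

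[7] P. P. Khargonekar, I. R. Petersen, and K. Zhou, "Robust stabilization of uncertain linear systems: Quadratic stabilizability and $H^\infty$ control theory," *IEEE Trans. Autom. Control*, vol. 35, no. 3, 1990.

[8] A. V. Savkin and I. R. Petersen, "Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty," *IEEE Trans. Autom. Control*, vol. 40, no. 1, 1995.

[9] I. R. Petersen, "Quadratic stabilizability of uncertain linear systems: Existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control," *IEEE Trans. Autom. Control*, vol. 30, no. 3, 1985.

[10] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, vol. 44, no. 4, 1999.

[11] G. C. Calafiore and L. El Ghaoui, "Implicit neural networks as static controllers: Certificates and performance separation," arXiv:2607.11122.

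[12] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

[13] V. D. Blondel, Y. Nesterov, and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.*, vol. 394, 2005.

[14] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[15] A. Megretski, note of March 9, 2001, on Problem 30 of *Open Problems in Mathematical Systems and Control Theory*, perso.uclouvain.be/vincent.blondel/books/openprobs/problem30.pdf.

[16] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Trans. Autom. Control*, vol. 39, no. 2, 1994.

[17] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, no. 2, 2012.

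[18] N. J. Kalton, E. Lorist, and L. Weis, "Euclidean structures and operator theory in Banach spaces," *Mem. Amer. Math. Soc.*, vol. 288, 2023.

[19] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," in *Int. Conf. Learning Representations*, 2018.

[20] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.

## Appendix

**Lemma 1** (Grothendieck's inequality [17])**.** *Suppose that a real matrix satisfies $\sum_{i,j}b_{ji}s_jt_i\le1$ for all signs $s_j,t_i$. Then $\sum_{i,j}b_{ji}\langle v_j,w_i\rangle\le2$ for all vectors $v_j,w_i$ in the unit ball of a real Hilbert space.*

**Lemma 2** (Auerbach)**.** *Every normed space of finite dimension $d$ has a basis of unit vectors whose coordinate functionals have norm one. By the Hahn–Banach theorem, every $d$-dimensional subspace of a normed space is therefore the range of a projection of norm at most $d$.*

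**Lemma 3.** *a) For a standard Gaussian vector $\theta\in\mathbb R^k$ and $\tau=e^{-k/8}$,*

$$\mathbb E\|\theta\|_2\ge c\sqrt k,\qquad\mathbb P\big(\|\theta\|_2<\tfrac12\sqrt k\big)\le\tau^2,\qquad\mathbb E\big[\|\theta\|_2^2\,\mathbf 1\{\|\theta\|_2>2\sqrt k\}\big]\le4k\tau^2.$$

*b) For jointly Gaussian standard variables $g,g'$ and $s>0$,*

$$\mathbb P(|g|<s|g'|)\le s,\qquad\mathbb P(|gg'|<s)\le2c\sqrt s,\qquad\mathbb E|gg'|\ge2/\pi.$$

*c) If $f$ is a quadratic form in a centered Gaussian vector minus its mean, then $\mathbb P(f\ge0)\ge1/60$.*

*Proof.* These estimates are standard.

a) The first bound follows from $\|\theta\|_2\ge\|\theta\|_1/\sqrt k$. The Chernoff bound $(te^{1-t})^{k/2}$ gives the second with $t=1/4$. With $t=4$, it gives the third after using the Cauchy–Schwarz inequality and $\mathbb E\|\theta\|_2^4\le3k^2$.

b) In polar coordinates of a standard Gaussian plane, $g=\varrho\sin\phi$ and $|g'|\le\varrho$, with $\phi$ uniform. Moreover, $\mathbb P(|\sin\phi|<s)\le s$. The second event requires $|g|<\sqrt s$ or $|g'|<\sqrt s$. For correlation $t$, the expectation equals $(2/\pi)(\sqrt{1-t^2}+t\arcsin t)$, which is smallest at $t=0$.

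c) If $f\ne0$, normalize $\mathbb Ef^2=1$ and write $f=\sum_i\mu_i(g_i^2-1)$ with independent standard $g_i$. Then

$$\mathbb Ef^4=12\Big(\sum_i\mu_i^2\Big)^2+48\sum_i\mu_i^4\le15.$$

Hölder's inequality gives $15^{-1/2}\le\mathbb E|f|=2\mathbb Ef_+\le2\,\mathbb P(f>0)^{1/2}$. ∎

**Lemma 4.** *Let $y_i\ge0$ be random variables, let $w_i\ge0$ sum to one, and let $s\ge0$ be a function of a random vector $p$. Then*

$$\mathbb P\Big(\sum_iw_i\,\mathbb E[y_i\mid p]<s\Big)\le2\max_i\mathbb P(y_i<2s).$$

*Proof.* On the event in question, Markov's inequality gives $\sum_iw_i\,\mathbb P(y_i<2s\mid p)>1/2$. Take expectations. ∎
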